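# Hyperbalanced LoRA: Removing Parameter Invariance Can Prevent Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

Balanced Low-Rank Adaptation (BaLoRA) replaces the low-rank factors by their SVD factorization after each optimizer step, and leaves the optimizer's buffers unchanged. With gradient descent, its local rate on a linear layer is $1-2/(\kappa+1)$, where $\kappa$ is the condition number at a balanced minimizer. One expects momentum to improve this to $1-\Theta(1/\sqrt\kappa)$. We prove that, in the worst case, it does not. If the signs of the singular vectors follow a fixed convention, no linear optimizer with constant coefficients has a rate below $1-2/\kappa$, however many buffers it uses. If the signs are aligned with the current factors, heavy-ball and Nesterov momentum still have rate $1-O(1/\kappa)$. We also construct an explicit attractor on which the adapter spins forever at positive loss. It appears at $1-\beta$ times the classical stability limit, where $\beta$ is the momentum parameter, and persists under perturbations of the target and the gradients. Rotating the buffer together with the factors restores acceleration.

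## 1. Introduction

Low-Rank Adaptation (Hu et al., 2022) fine-tunes a frozen weight matrix by adding a product $AB$, with $A\in\mathbb R^{a\times r}$ and $B\in\mathbb R^{r\times b}$. Many pairs give the same product, and the choice of pair affects optimization. Castin et al. (2026) show that, for a linear layer, the *balanced* minimizers, with $A^\top A=BB^\top$, are best conditioned. Their method, BaLoRA, maps every iterate to a *hyperbalanced* pair, whose common Gram matrix is also diagonal and sorted.

This last requirement selects an orthonormal basis of $\mathbb R^r$. Gradient descent does not depend on that basis, so BaLoRA-GD is an iteration on the product alone. Its iteration complexity is linear in $\kappa$. The method is proposed for general optimizers, however, and its analysis with Adam is left open. The first question is whether the dependence on $\kappa$ improves once the optimizer has momentum.

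We show that the choice of basis obstructs this improvement. A buffer stores past gradients in past bases, and the SVD basis can move by a large amount even when the product barely moves. A fixed sign convention must jump somewhere. Aligning the signs removes these jumps, but the basis still turns quickly near a repeated singular value. In both cases, the motion of the basis and the stale buffer can sustain each other. We prove the following.

- **The rate of BaLoRA-GD is essentially optimal under a fixed sign convention.** Every linear optimizer has rate at least $1-2/\kappa$, against $1-2/(\kappa+1)$ for gradient descent. For one standard convention, we give targets on which momentum and Adam fail almost surely from the usual LoRA initialization. (Section 2.1)
- **Aligning the signs does not restore acceleration.** Heavy-ball has rate at least $(\kappa-2)/(\kappa+2)$. Every one-buffer momentum method, including Nesterov's, has rate at least $1-80/\kappa$. (Section 2.2)
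- **Hyperbalancing creates a spurious attractor**, which we compute in closed form. It occurs already at rank two, for the best-conditioned target. (Section 2.2)
- **The stale buffer is the cause.** We give a range of step sizes that is safe for every sign choice, and show that rotating the buffer recovers the rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. (Section 3)

### 1.1 Related Works

**Balanced adapters.** The closest work is Castin et al. (2026), from which we take the algorithm, the loss and the Hessian spectrum. Their Remark B.2 notes that the balancing map is smooth only for distinct singular values and locally consistent signs, and that this does not affect schemes acting on the product. RefLoRA (Zhang et al., 2025) balances the factors without diagonalizing their Gram matrix.

**Optimizer state under a change of basis.** Transporting buffers is an established idea in low-rank training (Robert et al., 2025; Schotthöfer et al., 2025; Anson et al., 2026). Zhang et al. (2025) point out that Adam's first moment can be transformed under refactoring, while its second moment generally cannot. Kim (2026) observes empirically that stale buffers make scalar rebalancing less consistent. We are not aware of an earlier lower bound on the rate, or of an attractor, for rebalancing without transport.

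**Non-acceleration of momentum.** Heavy-ball accelerates locally near a nondegenerate minimizer (Polyak, 1964). It can cycle on smooth strongly convex functions (Lessard et al., 2016), and no tuning accelerates on that class (Goujaud et al., 2025). We follow the last work in combining a constraint from low curvature with one from oscillating trajectories. Its cycles come from a specially constructed loss, on which Nesterov's method still accelerates. Our trajectories come from the projection, on the plain squared loss and arbitrarily close to a minimizer.

**Discontinuities of the SVD.** The sign change of eigenvectors and singular vectors along loops is classical (Herzberg & Longuet-Higgins, 1963; Dieci & Pugliese, 2009). Dym et al. (2024) study related obstructions to continuous canonicalization. Levitt & Ortner (2017) construct cycles near eigenvalue crossings for saddle-search algorithms, a phenomenon similar in spirit to our attractor.

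## 2. Momentum Does Not Accelerate BaLoRA

Fix $1\le r<\min(a,b)$ and $0<2\mu<L$, and set $\kappa=L/\mu$. Unmarked norms are Euclidean or Frobenius norms. We study

$$f(A,B)=\tfrac12\|AB-Z\|^2,\qquad Z\in\mathcal Z:=\{Z:\ 2\sigma_1(Z)\le L,\ \ \sigma_r(Z)-\sigma_{r+1}(Z)\ge\mu\}.\tag{1}$$

The optimal product $X^\star$ is the rank-$r$ truncation of $Z$. At a balanced minimizer, the kernel of the Hessian is the tangent space to the set of factorizations of $X^\star$. The other eigenvalues range from $\sigma_r(Z)-\sigma_{r+1}(Z)$ to $2\sigma_1(Z)$ (Castin et al., 2026, Proposition 2.6). They therefore lie in $[\mu,L]$.

**Balancing maps.** A *balancing map* $P$ sends $(A,B)$ to $(US^{1/2},S^{1/2}V^\top)$, where $AB=USV^\top$ is an SVD with $r$ sorted singular values. If these are distinct and positive, there are $2^r$ possible outputs, which differ by signs. We consider two ways to choose.

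> **Definition.** $P$ is *canonical* if its output is a semialgebraic function of the product $AB$. It is *aligned* if it returns the possible output closest to $(A,B)$ whenever that output is unique.

Canonical maps include the usual conventions, such as making the first nonzero entry or the largest entry of each singular vector positive. Aligned maps implement locally consistent signs. On the trajectories we construct, they agree with Algorithm 1 of Castin et al. (2026) when its $r\times r$ matrix $U$ is given a positive diagonal.

**Optimizers.** Write $\theta_t=(A_t,B_t)$, $X_t=A_tB_t$ and $g_t=\nabla f(\theta_t)$. BaLoRA with a *linear optimizer* reads

$$m_{t+1}=Fm_t+Gg_t,\qquad d_t=p^\top m_t+qg_t,\qquad \theta_{t+1}=P(\theta_t-d_t).\tag{2}$$

Here $m_t$ is a list of $n$ buffers shaped like $\theta_t$, $F\in\mathbb R^{n\times n}$ has spectral radius below one, $G,p\in\mathbb R^n$, and $q\in\mathbb R$. As in Algorithm 2 of Castin et al. (2026), $P$ does not act on the buffers. The transfer function of the optimizer is

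$$\Gamma(z)=q+p^\top(zI-F)^{-1}G.$$

A *one-buffer momentum method* has $n=1$, $F=\beta\in(0,1)$, $G=1$, $p>0$ and $q\ge0$. Heavy-ball with step size $\eta$ has $(p,q)=(\eta\beta,\eta)$, so that $d_t=\eta m_{t+1}$. Nesterov's method has $(p,q)=(\eta\beta^2,\eta(1+\beta))$.

**Rates.** The iteration has *local rate* $\rho\in(0,1)$ if, for each $Z\in\mathcal Z$, there is a constant $C$ such that

$$\|X_t-X^\star\|\le C\rho^t e_0\quad\text{for all }t,\qquad e_0:=\|X_0-X^\star\|+\|m_0\|,\tag{3}$$

whenever $\theta_0$ is in the range of $P$ and $e_0$ is small enough. The constant and the neighborhood may depend on $Z$. The optimizer may be tuned to $\mu$, $L$ and $P$.

Gradient descent has every local rate above $(\kappa-1)/(\kappa+1)=1-2/(\kappa+1)$. This is the rate of Castin et al. (2026), and we recover it in Proposition 3.2.

### 2.1 The Canonical Case

The following result is proved in Appendix A.2.

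**Theorem 2.1.** *Let $P$ be canonical. If BaLoRA with a linear optimizer has local rate $\rho$, then*
$$\rho\ \ge\ 1-\frac2\kappa .$$

Thus the most that any linear optimizer can do is to replace $\kappa+1$ by $\kappa$ in the rate of gradient descent. This holds at every rank, and the targets in the proof have distinct top $r$ singular values.

To see why, turn a singular vector by half a revolution. The product returns to its starting point while the vector changes sign, so the convention jumps along the way. We place the optimum at the jump. An iterate that oscillates across it has its sign reversed at every step. The optimizer then sees gradients of constant sign, and accumulates them when they should cancel.

For a standard convention, the failure does not require a special initial state.

**Proposition 2.2.** *Suppose that $P$ always returns a factor $B$ with entrywise nonnegative first column. Let $Z$ have first column zero and $\sigma_1(Z)>\dots>\sigma_{r+1}(Z)$. Start from $A_0=0$, a random $B_0$ with a density, and zero buffers. Consider either*

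- *a one-buffer momentum method with $q>0$, and set $c=\Gamma(1)$; or*
- *Adam with learning rate $\eta$, stabilizer $\epsilon_0>0$ and $\beta_1,\beta_2\in(0,1)$, and set $c=\eta/\epsilon_0$.*

*If $c\,\sigma_r(Z)>2$, then almost surely the products $X_t$ generated by BaLoRA do not converge to $X^\star$.*

The proof is in Appendix A.3. Polyak's tuning of heavy-ball has $c=1/\sqrt{\mu L}$, so it fails almost surely on some target in $\mathcal Z$ as soon as $\kappa>16$. For Adam, the statement is informative when $c<2(1+\beta_1)/((1-\beta_1)L)$, the linear stability limit without projection. This requires a much larger $\epsilon_0$ than the usual default.

### 2.2 The Aligned Case

Aligning the signs removes the jumps used above. From rank two on, a second obstruction remains.

**Theorem 2.3.** *Let $r\ge2$ and let $P$ be aligned. If BaLoRA with a one-buffer momentum method has local rate $\rho$, then $\rho\ge1-80/\kappa$. For heavy-ball,*
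$$\rho\ \ge\ \frac{\kappa-2}{\kappa+2}.$$

The proof, in Appendix B.2, uses a target with a repeated singular value. Near such a target, the SVD basis is determined by the direction of the error, however small the error is. For heavy-ball, we can describe the resulting motion exactly.

**Proposition 2.4** (Spinning attractor). *Let $r\ge2$, let $P$ be aligned, and use heavy-ball with any $\eta>0$ and $\beta\in(0,1)$. Set $\tau=(1-\beta^2)/\eta$. For $\sigma>\tau$, let*
$$Z=\operatorname{diag}(\sigma,\sigma,\sigma_3,\dots,\sigma_r,0,\dots),\qquad \alpha=\tfrac12\sqrt{\sigma+3\tau},\qquad\gamma=\tfrac12\sqrt{\sigma-\tau}.$$
*If $r>2$, fix $(1-\beta)^2/\eta>\sigma_3>\dots>\sigma_r>0$, and consider only those $\sigma$ for which $(\alpha-\gamma)^2>\sigma_3$.*

1. *Let $R$ be the planar rotation of angle $\arccos\beta$. There is a trajectory on which the top-left blocks of $A_t$ and $B_t^\top$ equal $R^t\operatorname{diag}(\alpha+\gamma,\alpha-\gamma)$, and*
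$$f(\theta_t)=\tfrac12(\sigma^2-\tau^2)\quad\text{for all }t.$$

*If $\sigma$ is close enough to $\tau$, the following also hold.*

2. *Modulo rotations of the first two input and output coordinates, this trajectory is an exponentially attracting fixed point. Its basin contains states with arbitrarily small $e_0$.*
3. *There are $\delta>0$ and a nonempty open set of states (hyperbalanced factors and buffer) from which $\|X_t-Z\|\ge\frac12\sqrt{\sigma^2-\tau^2}$ for all $t$, even if every gradient is perturbed by an arbitrary error of norm at most $\delta$.*

For $r=2$, this target has condition number $2$, the smallest possible. The attractor appears at $\eta\sigma=1-\beta^2$, while the classical stability limit is $\eta\sigma=1+\beta$. With $\beta=0.9$, this is one tenth of the usual range of step sizes.

Changing the target slightly amounts to a small gradient error. The third statement therefore gives non-convergence on an open set of targets, including targets with distinct singular values.

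## 3. Restoring Stability and Acceleration

Small steps are safe however the basis moves. Both results of this section are proved in Appendix C.

**Proposition 3.1.** *Let $P$ be any balancing map and $Z\in\mathcal Z$. If $\eta L<2(1-\beta)$, then BaLoRA with heavy-ball satisfies $X_t\to X^\star$ whenever $e_0$ is small enough.*

Our lower bounds nearly match this range. Their proofs show that heavy-ball has no local rate when $\eta(L-\mu)>2(1-\beta)$ for canonical maps, or when $\eta L>2(1-\beta^2)$ for aligned maps with $r\ge2$.

To use larger steps, one can transport the buffer. When the product has rank $r$, write $P(\tilde A,\tilde B)=(\tilde AT,T^{-1}\tilde B)$. Take the polar decomposition $T=T_+O$, with $T_+\succ0$ and $O$ orthogonal, and after the projection set

$$(m^A,m^B)\leftarrow(m^AO,\ O^\top m^B).\tag{4}$$

This costs $\mathcal O((a+b)r^2)$, like the projection itself.

**Proposition 3.2.** *For every balancing map, heavy-ball with (4) and the parameters*
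$$\eta=\frac4{(\sqrt L+\sqrt\mu)^2},\qquad \sqrt\beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$$
*has every local rate above $\sqrt\beta$. With $\beta=0$ and $\eta=2/(L+\mu)$, it has every local rate above $(\kappa-1)/(\kappa+1)$.*

This is Polyak's local analysis applied modulo rotations. The resulting products are also those obtained by applying only $T_+$, which is the balancing map of RefLoRA, and leaving the buffer unchanged. Balancing is therefore compatible with acceleration. The gap between $\sqrt\kappa$ and $\kappa$ comes from the additional diagonalization.

## 4. Conclusion

The linear dependence on $\kappa$ in the rate of BaLoRA-GD persists when momentum is added. Under a canonical sign convention, even its leading constant is optimal among linear optimizers. Under aligned signs, heavy-ball gains at most a factor of about two and can be trapped on a spinning orbit.

These are worst-case results for constant coefficients, and they do not contradict the empirical gains reported for BaLoRA. We do not determine the optimal constant in the aligned case. We also leave open aligned maps with several buffers, maps that are neither canonical nor aligned, and Adam beyond Proposition 2.2.

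## A. Sign jumps

We repeatedly use the following consequence of (3).

**Scaling principle.** Suppose the local rate is $\rho$, and a family of initial states with $e_0=\mathcal O(\varepsilon)$ gives $X_t-X^\star=\varepsilon E_t+o(\varepsilon)$ for each fixed $t$. Then $\|E_t\|=\mathcal O(\rho^t)$. This follows by dividing (3) by $\varepsilon$ and letting $\varepsilon\downarrow0$.

### A.1 A planar subsystem

**Lemma A.1.** *Suppose (2) has local rate $\rho$. Let $\lambda\in[\mu,L-\mu)$, and let $z\in\mathbb C$ not be an eigenvalue of $F$.*

1. *If $P$ is canonical or aligned and $\lambda\Gamma(z)=1-z$, then $|z|\le\rho$.*
2. *If $P$ is canonical, $z>0$ and $\lambda\Gamma(z)=1+z$, then $z\le\rho$.*

*Proof.* **Step 1: an invariant family.** Choose numbers
$$(\lambda+\mu)/2<\sigma<\bar\sigma<\sigma_{r-1}<\dots<\sigma_1\le L/2,$$
with $\bar\sigma<L/2$ if $r=1$. For an orthonormal basis $(u,\nu)$ of $\mathbb R^2$, set
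$$W=\sigma uu^\top+(\sigma-\lambda)\nu\nu^\top,\qquad Z=\operatorname{diag}(\sigma_1,\dots,\sigma_{r-1})\oplus W\oplus0 .$$
Since $|\sigma-\lambda|\le\sigma-\mu$, we have $Z\in\mathcal Z$.

Consider pairs for which $A$ and $B^\top$ agree up to zero padding, with columns $\pm\sqrt{\sigma_k}e_k$ for $k<r$ and last column $x\in\operatorname{span}(e_r,e_{r+1})\simeq\mathbb R^2$. The gradients with respect to $A$ and $B^\top$ vanish except in the last column, where both equal $(\|x\|^2I-W)x$. We take buffers of the same form.

For $0<\|x\|^2<\bar\sigma$, such a pair is hyperbalanced, so $P$ only changes signs and the family is preserved. The signs of the first $r-1$ columns affect neither the product nor the gradient. An aligned map leaves $x$ unchanged. A canonical map replaces it by $s(x)x$, where $s$ is semialgebraic, takes values $\pm1$, and satisfies $s(-x)=-s(x)$. The function $s$ does not depend on $W$.

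With $x^\star=\sqrt\sigma u$, the gradient at $\pm x^\star+\varepsilon y\nu+o(\varepsilon)$ is $\varepsilon\lambda y\nu+o(\varepsilon)$.

**Step 2: a transversal jump.** Let $P$ be canonical. The punctured disk has a finite stratification into points, smooth arcs and open cells, with $s$ constant on each. The function $\|x\|^2$ has finitely many critical values on each arc (Bochnak et al., 1998, Chapter 9). We can therefore choose $\sigma$ so that the circle $\|x\|^2=\sigma$ avoids the points and meets the arcs transversally, finitely many times.

Since $s$ is odd, it takes both values on the rest of this circle. Hence, at one of the crossings, it takes opposite values on the two sides of the arc.

**Step 3: proof of (1).** If $P$ is canonical, choose $x^\star$ on the circle with $s=1$ nearby. If $P$ is aligned, choose any $x^\star$ on the circle. Suppose that, up to $o(\varepsilon)$,
$$x_t=x^\star+\varepsilon\operatorname{Re}(z^t)\nu,\qquad m_t=\varepsilon\lambda\operatorname{Re}\big(z^t(zI-F)^{-1}G\big)\nu .$$
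Then $d_t=\varepsilon\operatorname{Re}((1-z)z^t)\nu+o(\varepsilon)$, and the same formulas hold at time $t+1$. We initialize accordingly, and repeat with imaginary parts. The scaling principle gives $|z|\le\rho$.

**Step 4: proof of (2).** Let $x^\star$ be the crossing from Step 2, and orient $\nu$ toward the side where $s=1$. By transversality, for fixed $y\ne0$ and small $\varepsilon>0$,
$$s(x^\star+\varepsilon y\nu+o(\varepsilon))=\operatorname{sign}y .$$
By oddness, the same formula holds with $-x^\star$ in place of $x^\star$. Suppose that, up to $o(\varepsilon)$,
$$x_t=(-1)^tx^\star+\varepsilon z^t\nu,\qquad m_t=\varepsilon\lambda z^t(zI-F)^{-1}G\,\nu .$$
Then $d_t=\varepsilon(1+z)z^t\nu+o(\varepsilon)$, so
$$x_t-d_t=(-1)^tx^\star-\varepsilon z^{t+1}\nu+o(\varepsilon).$$
At this point $s=-1$. The projection reverses the sign, which gives the same formulas at time $t+1$. Since $s(x_0)=1$, the initial pair can be taken in the range of $P$. The scaling principle gives $z\le\rho$. ∎

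### A.2 Proof of Theorem 2.1

Take $\mu\le\lambda_1<\lambda_2<L-\mu$, and view $\Gamma$ as a rational function in lowest terms. Since $\Gamma(z)\to q$ at infinity, for large real $z$ we have
$$\frac{1-z}{\lambda_1}<\Gamma(z)<\frac{1+z}{\lambda_2}.\tag{5}$$
Let $(z_*,\infty)$ be the largest half-line on which (5) holds. The two bounds meet at $(\lambda_2-\lambda_1)/(\lambda_2+\lambda_1)$, so $z_*$ is at least this positive number. By (5), $\Gamma$ has no pole at $z_*$. Hence one of the inequalities is an equality there.

Since $1$ is not an eigenvalue of $F$, each positive eigenvalue gives equality for at most one $\lambda_1$ and one $\lambda_2$. After excluding these finitely many values, Lemma A.1 applies at $z_*$ and gives
$$\rho\ge z_*\ge\frac{\lambda_2-\lambda_1}{\lambda_2+\lambda_1}.$$
Letting $\lambda_1\downarrow\mu$ and $\lambda_2\uparrow L-\mu$ proves the theorem. ∎

### A.3 Proof of Proposition 2.2

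Both optimizers have the form $d_t=\sum_{k=0}^tc_{t,k}\odot g_{t-k}$, with entrywise positive weights. Suppose that $X_t\to X^\star$. The factors are balanced for $t\ge1$, so they are bounded and accumulate only at minimizers. Thus $g_t\to0$ and $d_t\to0$. For each $k$, all entries of $c_{t,k}$ tend to a number $c_k>0$, and $\sum_kc_k=c$. For Adam, this holds because the second moment tends to zero.

Let $y_t=B_te_1$, and let $\delta_t$ be the corresponding part of $d_t$. As $Ze_1=0$, the gradient with respect to $y_t$ is $A_t^\top A_ty_t$. It vanishes at $t=0$. For $t\ge1$ it is entrywise nonnegative, because $A_t^\top A_t$ is diagonal and $y_t\ge0$. There is therefore no cancellation in $\delta_t$. With $n_t=\|y_t\|_1$, for every fixed $K$,
$$\|\delta_t\|_1\ge\sum_{k=0}^K\big(c_k\sigma_r(Z)-o(1)\big)\,n_{t-k}.$$

Let $\tilde B_t$ be the factor before projection. For large $t$, it has rank $r$ and the same row space as $B_{t+1}$, so $B_{t+1}=T_t\tilde B_t$. Both matrices approach the finite set of hyperbalanced right factors of $X^\star$. Hence $T_t$ is within $o(1)$ of a diagonal sign matrix, and
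$$(1+o(1))\,n_{t+1}\ge\|y_t-\delta_t\|_1\ge\|\delta_t\|_1-n_t.\tag{6}$$

Since $c\,\sigma_r(Z)>2$, there are $K$, $t_0>K$ and positive weights $w_0,\dots,w_K$ with sum $w>2$ such that
$$n_{t+1}+n_t\ge\sum_{k=0}^Kw_kn_{t-k}\qquad(t\ge t_0).$$
Summing from $t_0$ to $T$ yields
$$(w-2)\sum_{t=t_0}^{T-K}n_t\le2\sum_{t=T-K+1}^{T+1}n_t .$$
The right side tends to zero, because $X^\star e_1=0$ and $\sigma_r(A_t)$ stays away from zero. So $n_t=0$ for all $t\ge t_0$, and (6) gives $\delta_t=0$ for large $t$. All terms in $\delta_t$ are nonnegative and all weights are positive. It follows that $A_1^\top A_1y_1=0$, and hence $X_1e_1=0$.

This event has probability zero. The first step leaves $B_0$ unchanged before projection, so $X_1e_1=\tilde A_0B_0e_1$. The matrix $\tilde A_0$ is a function of $ZB_0^\top$ and has the same zero entries. It is almost surely nonzero, and it does not involve the column $B_0e_1$. By Fubini's theorem, $\tilde A_0B_0e_1\ne0$ almost surely. ∎

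## B. Dynamics near a repeated singular value

In this appendix, $P$ is aligned and the optimizer is a one-buffer momentum method.

### B.1 Reduction to a rotating frame

Let $Z=\operatorname{diag}(\sigma,\sigma,\sigma_3,\dots,\sigma_r,\omega,0,\dots)$, where $\sigma,\sigma_3,\dots,\sigma_r$ are distinct and larger than $\omega\ge0$. Set $\lambda=2\sigma$. After a fixed permutation of the latent index, the two singular values near $\sigma$ are listed first.

We write $R_\psi$ for the rotation by $\psi$ of the first two coordinates, in any dimension. The *core* of a matrix is its top-left $2\times2$ block. Identifying $\mathbb R^2$ with $\mathbb C$, a core $M$ acts as $v\mapsto M^cv+M^a\bar v$, with $M^c,M^a\in\mathbb C$. The number $M^a$ represents its traceless symmetric part. Transposition conjugates $M^c$ and fixes $M^a$.

**A smooth balanced factorization.** Let $X$ have rank $r$ and be close to $X^\star$. Project $[e_1,e_2]$ onto the left singular subspace of the two singular values near $\sigma$, and take the polar factor. Append the left singular vectors near $e_3,\dots,e_r$, obtaining $U(X)$. Define
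$$S=U^\top(XX^\top)^{1/2}U,\qquad\theta^\circ(X)=(A^\circ,B^\circ)=(US^{1/2},\ S^{-1/2}U^\top X).$$
This is a smooth balanced factorization of $X$. Its Gram matrix $S$ is diagonal outside the core. Replacing $X$ by $R_\psi^\top XR_\psi$ conjugates $A^\circ$, $B^\circ$ and $S$ in the same way.

Let $\Delta(X)=S^a$. To first order, the core of $S-\sigma I$ is the symmetric part of the core of $X-X^\star$. Let $E(X)$ be the projection of $X-X^\star$ onto the tangent space of the rank-$r$ matrices at $X^\star$, with the component $E^a$ replaced by $\Delta(X)$. This chart commutes with conjugation by $R_\psi$, and its derivative at $X^\star$ is the identity.

**The reduced iteration.** Call a state *normalized* if $\theta=\theta^\circ(X)$ and $\Delta(X)$ is real and positive. Its factors are then hyperbalanced. Describe it by $x=(E,m)$. Let $\Psi(x)=(E(X^+),m^+)$, where $X^+$ and $m^+$ are the product and buffer after one optimizer step from $(\theta^\circ(X),m)$. This formula defines a smooth map on a full neighborhood of $0$, with $\Psi(0)=0$.

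Suppose $\Delta(X^+)\notin(-\infty,0]$, and set $\psi=\frac12\arg\Delta(X^+)\in(-\pi/2,\pi/2)$. The hyperbalanced factorizations of $X^+$ are $(A^\circ R_\psi D,\,DR_\psi^\top B^\circ)$, evaluated at $X^+$, where $D$ is a diagonal sign matrix. They have equal norms. As $x\to0$, their inner product with the unprojected pair is
$$\sum_{k\le2}(2\sigma\cos\psi+o(1))D_{kk}+\sum_{k\ge3}(2\sigma_k+o(1))D_{kk}.$$
So $P$ selects $D=I$ when $x$ is small and $\psi$ stays away from $\pm\pi/2$.

Since $R_\psi^\top ZR_\psi=Z$, we can normalize the new state by the symmetry
$$(A,B,m^A,m^B)\mapsto(R_\psi^\top A,\ BR_\psi,\ R_\psi^\top m^A,\ m^BR_\psi),$$
which preserves $\|X-X^\star\|$. The iteration becomes
$$x'=\mathcal R_\psi\Psi(x),\qquad \mathcal R_\psi(E,m^A,m^B)=(R_\psi^\top ER_\psi,\ R_\psi^\top m^A,\ m^BR_\psi).\tag{7}$$

Replacing $\Psi$ by $D\Psi(0)$, also in the definition of $\psi$, gives the *limit iteration*. If $(\xi_t)$ is an orbit of the limit iteration with $\Delta^+\notin(-\infty,0]$ at each step, then by continuity the orbit of (7) from $\varepsilon\xi_0$ equals $\varepsilon\xi_t+o(\varepsilon)$ for each fixed $t$. The scaling principle therefore applies to $(\xi_t)$.

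**The core equations.** Let $(A^\star,B^\star)=\theta^\circ(X^\star)$ and $\mathcal J(\dot A,\dot B)=\dot AB^\star+A^\star\dot B$. To first order, $E^+=E-\mathcal Jd$, and the gradient is
$$\mathcal J^*E+\big((X^\star-Z)\dot B^\top,\ \dot A^\top(X^\star-Z)\big),\tag{8}$$
where $(\dot A,\dot B)$ is the variation of $\theta^\circ$. The second term only involves row and column $r+1$. Thus the core decouples from the other entries.

Let $N_A$ and $N_B$ be the cores of $\sqrt\sigma\,m^A$ and $\sqrt\sigma\,(m^B)^\top$. On the core, $D\Psi(0)$ reads
$$N_A^+=\beta N_A+\sigma E,\qquad N_B^+=\beta N_B+\sigma E^\top,\qquad E^+=(1-\lambda q)E-p(N_A+N_B^\top).\tag{9}$$
The map $\mathcal R_\psi$ fixes $E^c$, multiplies $\Delta=E^a$ by $e^{-2i\psi}$, and multiplies both components of $N_A$ and $N_B$ by $e^{-i\psi}$.

**Lemma B.1.** *Suppose that $Q>0$ and $\psi\in(0,\pi/2)$ satisfy*
$$1-Qe^{2i\psi}=\lambda\,\Gamma(Qe^{i\psi}).\tag{10}$$
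*Let $\xi$ have $\Delta=1$, $N_A^a=N_B^a=\sigma/(Qe^{i\psi}-\beta)$, and all other components zero. Then $Q^t\xi$ is an orbit of the limit iteration. If moreover $Z\in\mathcal Z$ and the local rate is $\rho$, then $Q\le\rho$, and for $\ell=\sigma-\omega$ both roots of*
$$\pi_{\ell,\psi}(z)=(z-1+\ell q)(z-\beta e^{i\psi})+\ell pe^{i\psi}$$
*have modulus at most $\rho$.*

*Proof.* By (9) and (10), $D\Psi(0)$ multiplies $N_A^a$ and $N_B^a$ by $Qe^{i\psi}$, and $\Delta$ by $Qe^{2i\psi}$. The rotation $\mathcal R_\psi$ removes these phases. This gives the orbit, and the scaling principle gives $Q\le\rho$.

Now add a second component. Put $y\in\mathbb R^2\simeq\mathbb C$ in the first two entries of row $r+1$ of $E$ and of $E^\top$. Put $v/\sqrt\sigma$ in the same entries of $m^A$ and $(m^B)^\top$. By (8), the gradient in these entries is $(\sigma-\omega)y/\sqrt\sigma$. This component does not affect the angle $\psi$, and it evolves by
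$$y'=e^{-i\psi}\big((1-\ell q)y-pv\big),\qquad v'=\beta v+\ell y.$$
The eigenvalues of this system are $e^{-i\psi}$ times the roots of $\pi_{\ell,\psi}$. Every eigenvector has $y\ne0$, because $p>0$. The scaling principle concludes. ∎

For heavy-ball, (10) reads $\eta\lambda=(1-Qe^{2i\psi})(1-\beta e^{-i\psi}/Q)$. Its imaginary and real parts show that it is equivalent to
$$\cos\psi=\frac{\beta(1+Q)}{2Q^2},\qquad \eta\lambda=h(Q):=(1+Q)\Big(1-\frac{\beta^2}{Q^3}\Big).\tag{11}$$
The first equation has a solution $\psi\in(0,\pi/2)$ whenever $Q>\sqrt\beta$.

### B.2 Proof of Theorem 2.3

Since $\pi_{\ell,0}(\beta)=\ell p\neq0$, Lemma A.1(1) shows that both roots of $\pi_{\ell,0}$ have modulus at most $\rho$, for every $\ell\in[\mu,L-\mu)$.

**Heavy-ball.** Here $\pi_{\mu,0}(z)=z^2-(1+\beta-\eta\mu)z+\beta$. The bound on its roots gives $\rho\ge\sqrt\beta$ and $\pi_{\mu,0}(\rho)\ge0$. Hence
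$$\eta\mu\ge(1-\rho)(1-\beta/\rho)>0.$$
Take $\sigma=L/2$, $\omega=0$ and distinct $\sigma_3,\dots,\sigma_r\in[\mu,L/2)$, so that $Z\in\mathcal Z$. If $\eta L>h(\rho)$, then $h(Q)=\eta L$ for some $Q>\rho$, which contradicts Lemma B.1. Therefore
$$\eta L\le h(\rho)\le(1+\rho)(1-\beta^2/\rho^2)\le2(1+\rho)(1-\beta/\rho).$$
Dividing gives $\kappa\le2(1+\rho)/(1-\rho)$, which is the claim.

**General one-buffer methods.** Suppose that $\delta:=1-\rho>80/\kappa$. If the roots $z_1,z_2$ of $\pi=\pi_{\mu,\psi}$ have modulus at most $\rho$, then $|\pi'(1)/\pi(1)|=|\sum_j(1-z_j)^{-1}|\le2/\delta$. Since $|\pi'(1)|\ge|1-\beta e^{i\psi}|$, this implies
$$\delta\le2\mu\Big(q+\frac p{|1-\beta e^{i\psi}|}\Big).\tag{12}$$

The roots of $\pi_{L/2,0}$ lie in the open unit disk. Their sum is $1+\beta-Lq/2$, and $\pi_{L/2,0}(\beta)=Lp/2$. Thus $Lq<8$ and $s:=Lp/8<1$.

Next, $1-\beta+\mu q=\pi_{\mu,0}'(1)\ge2\delta$ gives $1-\beta\ge\delta$. Inequality (12) at $\psi=0$ gives $s>4(1-\beta)>320/\kappa$. Choose $\lambda=Ls/8\in(40\mu,L/8)$ and set $k=1-\lambda q$. Then
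$$\lambda p=s^2,\qquad \lambda q<s,\qquad k>0,\qquad|k-\beta|\le s.$$
Take $\sigma=\lambda/2$, $\omega=\sigma-\mu$ and distinct $\sigma_3,\dots,\sigma_r\in(\sigma,L/2]$, so that $Z\in\mathcal Z$.

We now solve (10). For $c=\cos\psi\in(1/2,1]$, let
$$Q=\frac{k+2\beta c}{4c^2-1}=\beta+\frac{k-\beta+2\beta(1-c)(1+2c)}{4c^2-1}>0 .$$
This choice gives $k-Qe^{2i\psi}=2c(Qe^{-i\psi}-\beta)$. Hence (10) holds if
$$\Lambda(c):=2c\,|Qe^{i\psi}-\beta|^2=2c\big[(Q-\beta)^2+2Q\beta(1-c)\big]$$
equals $s^2$.

If $\sin\psi\le s/4$, then $1-c\le s^2/16$ and $4c^2-1\ge11/4$. It follows that $|Q-\beta|\le s/2$, $Q\le3/2$ and $\Lambda(c)\le7s^2/8$. On the other hand, $\Lambda(c)\to\infty$ as $c\downarrow1/2$. So (10) has a solution with $\sin\psi>s/4$.

By Lemma B.1, (12) holds at this angle. As $|1-\beta e^{i\psi}|\ge\sin\psi$, we obtain
$$\delta\le2\mu(q+4p/s)<80/\kappa,$$
a contradiction. ∎

### B.3 Proof of Proposition 2.4

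**Step 1: the exact orbit.** Keep the columns and rows of index $3,\dots,r$ at their optimal values, with zero buffer. We work on the core, with $B_t=A_t^\top$ and $m^B_t=(m^A_t)^\top$. Let $J=\operatorname{diag}(1,-1)$, $\psi=\arccos\beta$, and
$$A_t=R^t(\alpha I+\gamma J),\qquad \eta\,m^A_{t+1}=\gamma R^t(I-R^2)J .$$
Since $\alpha^2+3\gamma^2=\sigma$ and $3\alpha^2+\gamma^2=\sigma+2\tau$, the gradient is
$$(A_tA_t^\top-\sigma I)A_t=2\tau\gamma R^tJ.$$
The identity $(1-e^{2i\psi})(1-\beta e^{-i\psi})=2(1-\beta^2)=2\eta\tau$ then gives $m_{t+1}=\beta m_t+g_t$. Using $JR^{-1}=RJ$,
$$A_t-\eta m^A_{t+1}=R^t(\alpha I+\gamma R^2J)=A_{t+1}R^{-1}.$$
The new product is thus $A_{t+1}A_{t+1}^\top$. The columns of $A_{t+1}R^{-1}$ have inner products $\beta(\alpha\pm\gamma)^2>0$ with the corresponding columns of $A_{t+1}$, so $P$ returns $A_{t+1}$. The loss equals
$$(\alpha^2+\gamma^2-\sigma)^2+4\alpha^2\gamma^2=\tfrac12(\sigma^2-\tau^2).$$

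**Step 2: separating amplitude and direction.** We use (7) with $\omega=0$. Write $x=\varepsilon\xi$ with $\Delta(\xi)=1$. The function $\xi^+=\Psi(\varepsilon\xi)/\varepsilon$ extends smoothly to $\varepsilon=0$. Writing $\Delta(\xi^+)=Qe^{2i\psi}$, the iteration becomes
$$\Phi(\varepsilon,\xi,\sigma)=\big(\varepsilon Q,\ \mathcal R_\psi\xi^+/Q,\ \sigma\big).$$

We have $h(1)=2\eta\tau$ and $h'(1)=1+5\beta^2>0$. By (11) and Lemma B.1, for $\sigma$ near $\tau$ there is a smooth curve of fixed points $(0,\xi(\sigma),\sigma)$. Their growth factors satisfy $Q(\tau)=1$ and $Q'(\tau)>0$. At $\sigma=\tau$ the angle is $\arccos\beta$, so $\Phi$ is smooth near $(0,\xi(\tau),\tau)$.

**Step 3: the direction is stable.** We show that, at this point, the derivative of the $\xi$-component of $\Phi$ with respect to $\xi$ has spectral radius below one. Variations of $Q$ and $\psi$ depend only on $n=N_A^a+N_B^a$, and this is the only nonzero free component of $\xi(\tau)$. The derivative therefore splits into four blocks. In the last three, $Q=1$ and $\psi=\arccos\beta$ are constant.

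*The variable $n$.* Use the affine coordinate $\zeta=\Delta^+=1-\eta\lambda-\eta\beta n=Qe^{2i\psi}$. Since $\eta n^+=1-\zeta$, its update is
$$\zeta'=1-\eta\lambda-\beta\big(e^{-i\psi}/Q-e^{i\psi}\big).$$
Write a variation as $\dot\zeta=e^{2i\psi}(u+iv)$, so that $u=\dot Q$ and $v=2\dot\psi$. Then
$$u'+iv'=\beta e^{-3i\psi}u+i\beta^2e^{-2i\psi}v .$$
This real-linear map has determinant $\beta^4<1$ and trace $6\beta^4-4\beta^2$. It is stable because
$$1+\det-\operatorname{tr}=(1-\beta^2)(1+5\beta^2)>0,\qquad 1+\det+\operatorname{tr}=1-4\beta^2+7\beta^4>0.$$

*The variable $N_A^a-N_B^a$.* It is multiplied by $\beta e^{-i\psi}$.

*The variables $(E^c,N_A^c,\overline{N_B^c})$.* By (9) and $\eta\sigma=1-\beta^2$, they evolve by a complex-linear map with characteristic polynomial
$$\begin{aligned}\chi(z)&=(z-1)(z^2-2\beta^2z+\beta^2)+2(1-\beta^2)z(z-\beta^2)\\&=z^3+(1-4\beta^2)z^2+(\beta^2+2\beta^4)z-\beta^2.\end{aligned}$$
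By Jury's criterion, a real cubic $z^3+a_2z^2+a_1z+a_0$ has all its roots in the open unit disk if it is positive at $1$, negative at $-1$, and satisfies $1-a_0^2>|a_1-a_0a_2|$. Here these conditions read
$$2(1-\beta^2)^2>0,\qquad-6\beta^2-2\beta^4<0,\qquad1-\beta^4>2\beta^2(1-\beta^2),$$
and all three hold.

*The entries outside the core.* On these entries, $m^+=\beta m+\mathcal J^*E$ and $E^+=E-\eta\mathcal Jm^+$. The squared operator norm of $\mathcal J$ on them is at most $\tau+\sigma_3$, where $\sigma_3=0$ if $r=2$. Our assumption gives $\eta(\tau+\sigma_3)<2(1-\beta)$.

By the computation (13) below, $\frac12\|E\|^2+\frac{\eta\beta}2\|m\|^2$ decreases by at least a positive multiple of $\|m^+\|^2$. The isometry $\mathcal R_\psi$ preserves this quantity. Thus every orbit satisfies $m\to0$, and then $\mathcal J^*E\to0$. Since $E$ lies in the range of $\mathcal J$, also $E\to0$. This block is stable too.

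**Step 4: the amplitude is stable.** We use the center manifold theorem for maps (Carr, 1981, Section 2.8). If the derivative of a smooth map at a fixed point has all its eigenvalues in the closed unit disk, there is a locally invariant, locally attracting $C^2$ manifold tangent to the generalized eigenspace of the eigenvalues of modulus one. It contains all nearby fixed points.

By Step 3, this manifold is a graph $\xi=\varphi(\varepsilon,\sigma)$. On it, $\varepsilon'=\varepsilon\,\widehat Q(\varepsilon,\sigma)$. It contains the fixed points of Step 2, so $\widehat Q(0,\sigma)=Q(\sigma)$, and $\partial_\sigma\widehat Q>0$ near $(0,\tau)$.

The orbit of Step 1 is a fixed point of $\Phi$, with amplitude
$$\varepsilon_*(\sigma)=2\alpha\gamma=\tfrac12\sqrt{(\sigma+3\tau)(\sigma-\tau)}.$$
Its other nonzero components are $E^c=-2\gamma^2$ and $\eta N_A^a=\eta N_B^a=\sqrt\sigma\gamma\,e^{-i\psi}(1-e^{2i\psi})$. After division by $\varepsilon_*$, they converge to those of $\xi(\tau)$ as $\sigma\downarrow\tau$. For $\sigma$ close to $\tau$, this fixed point therefore lies on the center manifold, and
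$$\widehat Q(\varepsilon_*(\sigma),\sigma)=1.$$

Since $\varepsilon_*'>0$ and $\partial_\sigma\widehat Q>0$, we obtain $\partial_\varepsilon\widehat Q<0$ at $\varepsilon_*(\sigma)$, and $\widehat Q>1$ on $(0,\varepsilon_*(\sigma))$. The multiplier $1+\varepsilon_*\partial_\varepsilon\widehat Q$ is thus slightly below one. For fixed $\sigma$, the remaining eigenvalues are close to those of Step 3. The fixed point is exponentially attracting.

The map $\varepsilon\mapsto\varepsilon\widehat Q$ is increasing near zero. Hence every point of the center manifold with $0<\varepsilon<\varepsilon_*$ converges to this fixed point. Such points have $e_0=\mathcal O(\varepsilon)$, which proves the second statement.

**Step 5: perturbations.** In a suitable norm, the reduced map is a strict contraction on a small closed ball around the attracting fixed point. Choose the ball so that $\varepsilon>0$ and $\|X-Z\|\ge\frac12\sqrt{\sigma^2-\tau^2}$ on it. The update depends continuously on an additive gradient error, and normalization preserves the norm of that error. By compactness, the ball remains invariant under all sufficiently small errors. Its interior, together with its rotations, is the required open set. ∎

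## C. Upper bounds

### C.1 Proof of Proposition 3.1

We use the standard heavy-ball energy (see Ochs et al., 2014), which the projection leaves unchanged:
$$V_t=f(\theta_t)-\min f+\tfrac{\eta\beta}2\|m_t\|^2.$$
Choose $L'>L$ with $\eta L'<2(1-\beta)$. The Hessian is at most $L'I$ near the compact set of balanced minimizers. When $V_t$ is small, the segment from $\theta_t$ to $\theta_t-\eta m_{t+1}$ lies in this neighborhood. Moreover,
$$\langle g_t,m_{t+1}\rangle=\|m_{t+1}\|^2-\beta\langle m_t,m_{t+1}\rangle\ge(1-\tfrac\beta2)\|m_{t+1}\|^2-\tfrac\beta2\|m_t\|^2 .$$
The descent lemma and $f\circ P=f$ give
$$V_{t+1}\le V_t-\eta\big(1-\beta-\tfrac{\eta L'}2\big)\|m_{t+1}\|^2.\tag{13}$$

If $V_0$ is small, (13) holds for all $t$. Then $m_t\to0$, and hence $g_t\to0$. The iterates are bounded, and every limit point is a critical point with value at most $\min f+V_0$. A polynomial has finitely many critical values, so these points are minimizers when $V_0$ is small enough. Thus $X_t\to X^\star$. ∎

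### C.2 Proof of Proposition 3.2

The group $\mathrm O(r)$ acts on states by
$$(A,B,m^A,m^B)\mapsto(AO,\ O^\top B,\ m^AO,\ O^\top m^B).$$
This action commutes with the optimizer step and preserves $X$ and $\|m\|$. The balancing condition gives $T_+^2\tilde A^\top\tilde AT_+^2=\tilde B\tilde B^\top$, which determines $T_+$ smoothly and equivariantly. Modulo $\mathrm O(r)$, the iteration with (4) is therefore smooth and independent of $P$.

Choose a smooth balanced factorization $\theta^\circ(X)$ near $X^\star$, and represent each class by $(\theta^\circ(X),m)$. One step computes $m^+=\beta m+\nabla f(\theta^\circ(X))$ and the product of $\theta^\circ(X)-\eta m^+$. It then multiplies $m^+$ by an orthogonal matrix that depends smoothly on the state and equals $I$ at $(X^\star,0)$. This last operation does not affect the derivative there.

Let $H$ be the Hessian at $\theta^\circ(X^\star)$. Identify variations of $X$ with vectors $v\in(\ker H)^\perp$, and let $\Pi$ be the orthogonal projector onto that space. The derivative of the iteration is
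$$m^+=\beta m+Hv,\qquad v^+=v-\eta\,\Pi m^+ .$$
Its eigenvalues are $\beta$ and the roots of $z^2-(1+\beta-\eta\lambda)z+\beta$, where $\lambda\in[\mu,L]$ ranges over the nonzero eigenvalues of $H$.

The spectral radius is at most $\sqrt\beta$ for the first choice of parameters, and at most $(\kappa-1)/(\kappa+1)$ for the second. For any larger $\rho<1$, the map is locally a $\rho$-contraction in a suitable norm, which gives (3). ∎
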